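# Approximation and Hardness of Max k-Uncut on Minor-Closed Classes of Matroids over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, Xu and Zhang showed that Max k-Uncut and Densest k-Subgraph have the same approximability up to a factor of 2. Max k-Uncut asks for a heaviest set of given rank in a graphic matroid. We study this problem on an arbitrary minor-closed class of matroids represented over a fixed finite field of characteristic $p$, and prove a trichotomy. If the class omits a graphic matroid, there is a constant factor approximation. If it contains all graphic matroids but omits a $\mathrm{GF}(p)$-representable matroid, the problem is equivalent to Densest k-Subgraph up to polylogarithmic factors. Otherwise it cannot be approximated within $1/m^{1-\epsilon}$ on $m$ elements, unless NP $\subseteq$ BPP. The equivalence comes from a structure theorem. In the first two cases, the elements of a simple matroid can be drawn in polynomial time as the edges of a graph, so that the rank of every set is within a polylogarithmic factor of the number of vertices it touches.

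## 1 Introduction

The Max k-Uncut problem of Zhang, Wu, Xu and Zhang [20] is to partition a weighted graph into $k$ parts while keeping as much weight as possible inside the parts. They proved that it is equivalent in approximability to Densest k-Subgraph. Their proof replaces a partition by one large part and $k-1$ single vertices.

The problem itself can be stated without vertices. In a connected graph, the edges kept by a $k$-partition have rank at least $k-1$ below that of the whole graph. This suggests the following definition, where $\mathbb F$ is a fixed finite field with $q$ elements and characteristic $p$.

**Definition 1. The Max k-Uncut Problem on a class $\mathcal M$ of matroids**

(Instance). *A matrix of rank $n$ over $\mathbb F$ whose column matroid lies in $\mathcal M$, nonnegative weights on its $m$ columns, and an integer $1\le k\le n$.*

(Goal). *Find a set of columns of maximum weight whose rank is at most $r=n-k+1$.*

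We ask for which classes the equivalence with Densest k-Subgraph survives. A general matroid has no vertices, so any reduction has to find them first.

**Notations and Terms.** We follow Oxley [17]. A matroid has ground set $E$ and rank function $\mathrm{rk}$. The *order* of a partition $(A,B)$ of $E$ is $\lambda(A)=\mathrm{rk}(A)+\mathrm{rk}(B)-\mathrm{rk}(E)$. It is submodular, invariant under duality, and does not increase in minors. We call a matroid *$g$-connected* if every partition with both sides of rank at least $2g$ has order at least $g$.

The *standard representation* for a basis $B$ has rows $x_b\in\mathbb F^E$, $b\in B$, that form an identity matrix on $B$. We write $|x|$ for Hamming weight.

An *$L$-model* of $P\subseteq E$ is a loopless multigraph with edge set $P$ and no isolated vertices such that
$$v(X)/L\le \mathrm{rk}(X)\le L\,v(X)\qquad\text{for all }X\subseteq P,$$
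where $v(X)$ counts the vertices touched by $X$. Approximation ratios are at most 1. Constants may depend on $\mathbb F$ and $\mathcal M$.

### 1.1 Related Work

For graphic matroids, the equivalence of [20] and the algorithm of Bhaskara *et al.* [1] give the ratio $\Omega(1/n^{1/4+\epsilon})$. The complementary problem is matroid rank reduction, which Joret and Vetta [14] related to Densest k-Subgraph on transversal matroids. With unit weights, its optimal values are the generalized Hamming weights of a linear code [19]. Hardt and Moitra [12] studied the search for a heavy subspace over the reals.

Geelen, Kung and Whittle [8] showed that the number of elements of a simple matroid in a minor-closed class over $\mathbb F$ grows linearly, quadratically or exponentially with the rank. In the quadratic case, counting alone gives a ratio of $\Omega(1/r)$.

Geelen, Gerards and Whittle [7] announced a much finer description of the highly connected members of such classes. Its statement was amended by Grace and van Zwam [11], and we know of no complete published proof. Algorithmic applications such as [13] assume a structure theorem of this kind as a hypothesis. We use no such hypothesis.

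Several ideas in our proofs have earlier sources. Passing to a minimal minor that stays linked to a clique follows Geelen and Nelson [9]. Davies *et al.* [4] used linear growth to bound the patterns in a standard representation and thereby find nearly equal fundamental circuits. Spanning trees that few columns cross come from Chazelle and Welzl [2]. The counting in Sect. 2.4 is in the style of Mader [15].

### 1.2 Our Results

**Definition 2. The Densest k-Subgraph Problem**

(Instance). *An edge-weighted graph and an integer $k$.*

(Goal). *Choose $k$ vertices that induce the largest weight.*

Every minor-closed class $\mathcal M$ of $\mathbb F$-representable matroids falls into exactly one of three cases.

1. *$\mathcal M$ omits a graphic matroid.* Then Max k-Uncut on $\mathcal M$ has a constant factor approximation (Theorem 1).
2. *$\mathcal M$ contains all graphic matroids but omits a $\mathrm{GF}(p)$-representable matroid.* Then the problem is equivalent to Densest k-Subgraph, up to polylogarithmic factors in the ratio and the instance size (Theorem 3 and Corollary 1). In particular it has an $\Omega(1/n^{1/4+\epsilon})$-approximation.
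3. *$\mathcal M$ contains all $\mathrm{GF}(p)$-representable matroids.* Then there is no $1/m^{1-\epsilon}$-approximation unless NP $\subseteq$ BPP (Theorem 4).

The first case is an easy consequence of known results. The second is our main result. For binary matroids it says that excluding any one minor makes the problem no harder than on graphs, up to polylogarithmic factors.

It rests on Theorem 2: in the first two cases, every simple member of $\mathcal M$ has a polylogarithmic model that can be found in polynomial time. The proof has three steps. Dense, highly connected members have no large minor $M^*(K_t)$ (Sect. 2.2). Without such a minor, there are sparse coordinates in which at least half of the columns are controlled by two coordinates each (Sect. 2.3). Finally, the models of the highly connected pieces can be combined (Sect. 2.4). We do not optimize the exponent of the logarithm.

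## 2 Approximation Algorithms

Throughout this section, $\mathcal M$ is a minor-closed class of $\mathbb F$-representable matroids that omits some $\mathrm{GF}(p)$-representable matroid. We use four known facts.

**Fact 1** [10]. For every $t$, a simple $\mathbb F$-representable matroid of rank $h$ with no $M(K_t)$-minor has $O(h)$ elements.

**Fact 2** [8]. There is an integer $c$ such that every simple matroid in $\mathcal M$ of rank $h$ has at most $ch^2$ elements.

**Fact 3** (Tutte's linking theorem [18]). For disjoint sets $X,Y$, let $\kappa(X,Y)$ be the least order of a partition separating them. For each $e\notin X\cup Y$, at least one of deleting $e$ and contracting $e$ preserves $\kappa(X,Y)$.

**Fact 4** [17, Sect. 6.6]. The representation of a graphic matroid over $\mathbb F$ is unique up to row operations and column scaling.

In the algorithms we first simplify the input. Zero columns are always taken, and each parallel class becomes one element carrying its total weight.

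### 2.1 A Greedy Algorithm

**Theorem 1.** *If $\mathcal M$ omits a graphic matroid, then taking the $r$ heaviest elements of the simplified input is a constant factor approximation.*

*Proof.* The class omits some $M(K_t)$. By Fact 1, an optimal solution has $O(r)$ elements. □

### 2.2 Dense, Highly Connected Matroids

We first show that density places a clique minor beside any dual clique minor. We then show that the two cannot be well linked.

**Lemma 1.** *For every $n_1$ there are $n_2$ and $D$ with the following property. If a simple $\mathbb F$-representable matroid $M$ has more than $D\,\mathrm{rk}(M)$ elements and an $M^*(K_{n_2})$-minor, then it has a minor $M(K_{n_1})\oplus M^*(K_{n_1})$.*

*Proof.* Choose a basis $B$ whose standard representation displays the $M^*(K_{n_2})$-minor on rows $R\subseteq B$ and columns $R\cup S$, where $S\cap B=\emptyset$. Group the rows of $B\setminus R$ into *cells* according to their restrictions to $S$. There are at most $q^{|S|}$ cells.

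Let $D'$ be a large constant. We claim that for large $D$ there are a union $B'$ of at most two cells and a column set $X$ whose restrictions to $B'$ are distinct and span a space of dimension $d$ with $|X|>D'(d+1)$.

Suppose not. Form a graph whose vertices are the pairs (cell, restriction of a column to that cell). Join two vertices when a single column produces both. There are $O(\mathrm{rk}(M))$ vertices. The edges between $v$ vertices from two cells are distinct vectors in a space of dimension at most $v$, so there are at most $D'(v+1)$ of them. Hence the graph has bounded degeneracy, and so it has $O(\mathrm{rk}(M))$ cliques. A column is determined by a clique and its entries in $R$. This contradicts the size of $M$ when $D$ is large.

Now work in $M/(B\setminus(B'\cup R))$. The span of $R\cup S$ has dimension at most $|R|+2$. A random complement of this span contains any given vector outside the span with probability at least $q^{-|R|-2}$. Also $\mathrm{rk}(X)\le d+|R|$. For large $D'$, Fact 1 therefore gives $X'\subseteq X$ that has an $M(K_{n_1})$-minor and whose span meets that of $R\cup S$ only in $0$.

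The restriction to $R\cup S$ is represented by a matrix for $M^*(K_{n_2})$ with at most two rows added. So its dual is represented by a matrix for $M(K_{n_2})$ with at most two rows removed. That matrix has at least $\binom{n_2}{2}/q^2$ distinct columns and rank below $n_2$. For large $n_2$ it has an $M(K_{n_1})$-minor by Fact 1. The restriction to $X'\cup R\cup S$ is a direct sum, and the lemma follows. □

**Lemma 2.** *There are $g$ and $n_1$ such that no simple $g$-connected $M\in\mathcal M$ has a minor $M(K_{n_1})\oplus M^*(K_{n_1})$.*

*Proof.* Choose $h$ so that $t=ch^2+1$ satisfies $qt^22^{-h}<1/2$. Then choose $\sigma,g,n_0,n_1$ in this order, each large in terms of the previous constants. Suppose the minor $N$ exists, with summands on $Y_1$ and $Y_2$.

*Step 1: a minimal linked minor.* Call a partition $(A,B)$ *splitting* if $A$ contains more than half of $Y_1$ and $B$ more than half of $Y_2$. Since $M$ is simple and $g$-connected, all its splitting partitions have order at least $g$. Perform deletions and contractions from those defining $N$ for as long as this remains true, and call the result $M'$. Then $M'\ne N$.

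In any 2-coloring of the edges of a complete graph, one color class is connected and spanning. If the partition has order at most $g$, the other class has rank at most $g$, and so at most $g^2$ edges. By duality we get, for $i=1,2$:

$(*)$ A partition of $M'$ of order at most $g$ has a side with at most $g^2$ elements of $Y_i$.

If $(A,B)$ and $(A',B')$ are splitting of order $g$, then $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ are splitting by $(*)$. By submodularity they too have order $g$.

Let $e$ be an element of $M'$ outside $Y_1\cup Y_2$. Removing it creates a splitting partition $(A_e,B_e)$ of order below $g$. Returning $e$ to either side gives order $g$ in $M'$. Thus $\bigcap_e A_e$ is the first side of a splitting partition of order $g$. It lies in $Y_1\cup Y_2$, so it differs from $Y_1$ in at most $2g^2$ elements. Therefore $\lambda_{M'}(Y_1)\le3g^2$, and likewise $\lambda_{M'}(Y_2)\le3g^2$.

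*Step 2: two bipartite graphs.* It follows that $Y_1$ represents $M(K_{n_1})$ modulo a subspace of dimension at most $3g^2$. By Fact 4 its vectors can be written as $(\mathbf e_u-\mathbf e_v,\ a_{uv})$, with $u<v$ and $a_{uv}\in\mathbb F^{3g^2}$.

Ramsey's theorem gives $2n_0$ vertices on which $a_{uv}$ is constant. Let $Y_1'$ be the edges between the first $n_0$ and the last $n_0$ of them. On $Y_1'$ the second component is a linear function of the first, so $M'|Y_1'\cong M(K_{n_0,n_0})$. Dually, there is $Y_2'\subseteq Y_2$ with $(M')^*|Y_2'\cong M(K_{n_0,n_0})$. By $(*)$, $\kappa(Y_1',Y_2')\ge g$.

Remove the other elements one at a time. Delete $e$ if it lies in the closure of $Y_1'$, and contract it if it lies in the coclosure of $Y_2'$. These cases are exclusive, since a circuit and a cocircuit cannot meet in one element. Otherwise follow Fact 3. Each step preserves $\kappa$, the restriction to $Y_1'$, and the restriction of the dual to $Y_2'$. We reach a minor on $Y_1'\cup Y_2'$ with $\lambda(Y_1')\ge g$.

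Let $U_1,U_2$ be the vertex sets of the two bipartite graphs. By Fact 4, we may identify the span $V_1$ of $Y_1'$ with the zero-sum vectors of $\mathbb F^{U_1}$. We may also identify the linear dependencies of $Y_2'$ modulo $V_1$ with the cut space of the second graph. For $u\in U_2$, let $z_u\in V_1$ be the signed sum of the edges at $u$. These vectors span $V_1\cap\mathrm{span}(Y_2')$, which has dimension at least $g$. So the matrix $(z_u(v))$ has an invertible $g\times g$ submatrix. Call its row and column indices *special*.

*Step 3: merging vertices.* Partition $U_2$ into groups $0,\dots,t$ and $U_1$ into groups $0,\dots,h$. Give every group a nonspecial vertex from each side of its graph, so that groups are connected and pairwise adjacent. Put the other nonspecial vertices in group 0. The special vertices will be placed at random.

In the second graph, delete the edges inside groups, keep one edge $f_i$ from group $i$ to group 0 for each $i\ge1$, and contract the rest. No nonzero vector of the cut space is supported on the contracted edges, so $V_1$ is unaffected. Moreover $f_i$ becomes $\pm Z_i$, where $Z_i$ is the sum of $z_u$ over group $i$. In the first graph, contract the edges inside groups. This maps $V_1$ to $\mathbb F^h$ by summing coordinates over groups $1,\dots,h$.

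Place each special vertex of $U_2$ in a uniformly random group. Fix $i\ne j$ and $a\in\mathbb F$. In $Z_i-aZ_j$, the coefficients of the special $z_u$ are independent, and each takes any one value with probability at most $t/(t+1)$. By invertibility, this vector has at most $\sigma$ nonzero special coordinates with probability at most $(qg)^\sigma(t/(t+1))^g$.

Let each special vertex of $U_1$ pick a uniform index in $1,\dots,h$, and join that group or group 0 by a fair coin. A vector with more than $\sigma$ nonzero special coordinates is then mapped to zero with probability at most $h(1-1/h)^\sigma+2^{-h}$.

By a union bound over $i,j,a$, some placement makes $f_1,\dots,f_t$ nonzero and pairwise nonparallel in $\mathbb F^h$. This contradicts Fact 2. □

Fix $g$ and $n_1$ from Lemma 2, and $n_2$ and $D$ from Lemma 1. A simple $g$-connected member of $\mathcal M$ with more than $D\,\mathrm{rk}(M)$ elements then has no $M^*(K_{n_2})$-minor.

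### 2.3 Finding the Vertices

In this subsection all matroids are $\mathbb F$-represented and have no $M^*(K_{n_2})$-minor.

**Lemma 3.** *Let $S$ be a set of columns of a standard representation. A subspace of $\mathbb F^S$ of dimension $d$ contains $O(d)$ distinct nonzero restrictions of rows.*

*Proof.* The rows $x_b$ with $b\in S$ have independent restrictions, so they contribute at most $d$. The restrictions of the other rows represent a minor of the dual matroid, and Fact 1 applies. □

The next lemma excludes a well-spread family of columns with three nonzero entries. For a distribution $\pi$ on columns, let $\pi(u)$ be the probability of a nonzero entry in row $u$, and $\pi(u,v)$ that of nonzero entries in both $u$ and $v$.

**Lemma 4.** *Let $\rho$ be a sufficiently large integer. No standard representation has disjoint row sets $U_1,U_2,U_3$, a distribution $\pi$ and a number $\beta>0$ such that*

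(a) *each column drawn from $\pi$ has one nonzero entry in each $U_i$ and no others;*

(b) *$\pi(u)\le4\beta/\rho$ on $U_1\cup U_2$, and $\beta\le\pi(u)\le2\rho\beta$ on $U_3$;*

(c) *$\pi(u,v)\le\rho^{-16}\pi(u)$ for all distinct $u,v$.*

*Proof.* Suppose they exist. View a column as an edge between $U_1$ and $U_2$ with a label in $U_3$. Put $T=\rho^3$ and $j=\lfloor\rho/(400T^2\beta)\rfloor$. Summing (c) over $u\in U_1$ gives $\beta\le\rho^{-16}$, so $j\ge2$.

Take $j$ independent stationary random walks with $T$ edges, using the edge weights $\pi$. A walk is *clean* if its vertices are distinct and lie on no other walk. A *meeting* is a pair of steps in two different walks that have the same label. It is *proper* if both walks are clean, their labels have no other coincidence, and no third walk uses that label.

Two given steps form a meeting with probability $\sum_{u\in U_3}\pi(u)^2\ge\beta$. Condition on this, and generate the two walks outward from the common label.

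- By (c), they have a further coincidence of vertices or labels with probability $O(T^2\rho^{-16})$.
- Another walk visits one of their vertices with probability at most $8jT^2\cdot4\beta/\rho\le0.08$.
- Another walk uses the common label with probability at most $2jT\rho\beta\le1/\rho$.

So some outcome has at least $\binom j2T^2\beta/2=\Omega(j\rho)$ proper meetings.

Contract the unit vectors of all rows except $U_3$ and the inner vertices of clean walks. Then contract all but the first edge of each clean walk. The unit vectors of $U_3$ now form a basis. The first edge of a clean walk has become the combination of its edges that cancels the inner vertices, and all coefficients of this combination are nonzero.

On these at most $j$ columns, the label of a proper meeting gives a row supported on exactly its two walks. Different proper meetings have different pairs of walks. We have $\Omega(j\rho)$ distinct nonzero rows in dimension at most $j$, contrary to Lemma 3. □

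Now let $M$ be simple with $m$ elements, where $m$ exceeds a sufficiently large constant. Put
$$\ell=\lceil\log_2m\rceil,\qquad\Gamma=\ell^5,\qquad s=\ell^8,\qquad\rho=s^{33},\qquad\Delta=\rho^{20}.$$
For a basis $B$, consider the complete graph on $B\cup\{0\}$, and put $x_0=0$. The edge $bb'$ costs $|x_b-x_{b'}|$, while the edge $b0$ has the discounted cost $|x_b|/\Gamma$. Root a minimum spanning tree at $0$. Let $b^+$ be the parent of $b$, let $\gamma_b$ be the cost of $bb^+$, and let $\Phi(B)=\sum_b\log_2\gamma_b$.

**Algorithm 2.1.** (Algorithm $\mathcal P$ for choosing coordinates)

1. Start from any basis $B$.
2. While exchanging one element of $B$ lowers $\Phi$ by at least 1, make the exchange.
3. Return the rows $y_b=x_b-x_{b^+}$ for $b\in B$.

Each term of $\Phi$ lies in $[-\ell,\ell]$, so the algorithm runs in polynomial time. The rows $y_b$ form a basis of the row space. Let $\mathrm{supp}(e)=\{b:y_b(e)\ne0\}$ and $\sigma(e)=|\mathrm{supp}(e)|$.

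**Lemma 5.** *The output of Algorithm $\mathcal P$ has the following properties.*

(i) *At most $O(m\ell/\gamma)$ rows have $\gamma_b\ge\gamma$, and $\sum_e\sigma(e)=\sum_b|y_b|\le\Gamma\sum_b\gamma_b\le sm$.*

(ii) *If $x_b(e)\ne0$, then at most $6\ell\sigma(e)$ rows $a$ satisfy $x_a(e)=x_b(e)$ and $|x_a-x_b|\le\Gamma\gamma_a/2$.*

*Proof.* (i) The tree path between two rows uses the parent edge of at least one of them. By minimality of the tree, the rows with $\gamma_b\ge\gamma$ therefore have pairwise distance at least $\gamma$. With positive probability, $\lceil3m\ell/\gamma\rceil$ random columns distinguish them all. Lemma 3 gives the first bound. Summing over the $O(\ell)$ dyadic ranges of $\gamma_b$ gives the second.

(ii) Let $A$ be the set of such rows other than $b$, and assume it is nonempty. Exchange $e$ for $b$. Each row $x_a$ with $a\neq b$ becomes $x_a-(x_a(e)/x_b(e))x_b$. Keep the same tree, but attach every $a\in A$ directly to $0$. This at least halves its cost.

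Any other row $a\ne b$ with $y_a(e)=0$ keeps its cost, because a child of $b$ with $y_a(e)=0$ belongs to $A$. So at most $\sigma(e)+1$ terms of the sum increase, each by at most $2\ell$. A minimum spanning tree also minimizes the sum of logarithms. The stopping rule now gives $|A|<2\ell(\sigma(e)+1)+1$. □

Let $E_i=\{e:\sigma(e)\le s^{2i}\}$ for $1\le i\le5$. Then $|E\setminus E_i|\le ms^{1-2i}$. Two rows $a,b$ are *tied* if at least $\min(|y_a|,|y_b|)/\Delta$ columns of $E_1$ have both in their support. A column is *good* if it lies in $E_1$ and its support does not contain three pairwise untied rows.

**Lemma 6.** *At least $m/2$ columns are good.*

*Proof.* Otherwise at least $m/3$ columns of $E_1$ contain an untied triple. Fix one triple in each, and call these columns *targets*. We cannot apply Lemma 4 yet, because a subset of the rows $y_b$ need not represent a minor. The main task is to find a minor in which many triples remain visible.

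*Step 1: tokens.* Call row $a$ *$i$-light* if $x_a$ has at most $\Gamma\gamma_a$ nonzero entries in $E_i$. A row changes status at most once as $i$ grows. So for each target there is an $i\le4$ such that none of its three rows changes status between $i$ and $i+1$. Fix an $i$ that works for at least $m/12$ targets, and keep only those.

Call the $(i+1)$-light rows *light*, and call the rows that are not $i$-light *dark*. Children of $0$ are light. We define *tokens*, which are vectors of the row space. A dark row $a$ owns the token $y_a$. A light row $a$ owns $x_a$, and also $x_{a^+}$ if $a^+\ne0$.

By Lemma 5(i), the tokens have at most $3sm$ nonzero entries in $E_{i+1}$, even when each token is counted once for each owner. Discard the targets with more than $s^2$ such entries. There are at most $3m/s$ of them.

In each remaining target $e$, replace each row of its triple by a token that it owns and that is nonzero at $e$. Such a token exists since $y_a=x_a-x_{a^+}$, and it has at most $s^2$ owners. Discard $e$ if two rows receive the same token. As those rows are untied, this loses at most $\sum_a2s^2|y_a|/\Delta=o(m)$ targets. At least $m/13$ remain.

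Let $d(u)$ be the sum of $|y_a|$ over the owners of token $u$. Then $\sum_ud(u)\le2sm$, and for distinct tokens $u,v$,
$$\#\{\text{targets using }u\}\le d(u),\qquad\#\{\text{targets using }u\text{ and }v\}\le s^2d(u)/\Delta.\tag{1}$$
A family of at least $m/K$ targets can be *pruned*: while some used token $u$ is used fewer than $d(u)/(4sK)$ times, discard its targets. At least half of the family remains. Prune now, with $K=13$.

*Step 2: sampling.* Put each token in a set $W$ independently with probability $\theta=s^{-10}$. A *tool* is a column of $E_{i+1}$ on which all tokens of $W$ vanish. Say that a dark token $y_a\in W$ *fails* if, restricted to the tools, $x_a$ lies in the span of
$$\{x_b:\ b\ne a\text{ is dark},\ y_b\in W,\ \gamma_b\ge\gamma_a\}.$$
Let $f_a$ be the probability that $y_a$ fails for the set $W\cup\{y_a\}$. We claim that
$$\sum_{a\text{ dark}}\gamma_af_a=O(m/\ell).\tag{2}$$

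Consider the dark rows with $\gamma\le\gamma_a<2\gamma$, where $\gamma\ge1$. Independently of $W$, put each column in a set $S$ with probability $1/(\ell^3\gamma)$. Since $\Gamma=\ell^5$, both of the following hold with probability at least $1-1/m$:

- any two rows $x_a,x_b$ that agree on $S$ have distance at most $\Gamma\gamma/2$;
- for each dark row under consideration, $x_a$ is nonzero somewhere on $S\cap E_i$.

In that event, Lemma 5(ii) shows that at most $6\ell s^{2i}$ of these dark rows share a restriction to $S$.

Let $Z\subseteq\mathbb F^S$ be spanned by the unit vectors of the columns of $S$ that are not tools for $W$, and by the restrictions of the dark $x_b$ with $y_b\in W$ and $\gamma_b\ge\gamma$. The expected number of columns that are not tools is at most $ms^{-1-2i}+3\theta sm$. With Lemma 5(i), this gives $\mathrm E[\dim Z]=O(ms^{-1-2i}/\gamma)$.

The set $S$ meets the support of $y_a$ with probability at most $2/\ell^3$. If it does not, then adding $y_a$ to $W$ removes no tool from $S$, and failure implies $x_a|_S\in Z$. By Lemma 3, the sum of $f_a$ over this range is at most
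$$\Big(\frac2{\ell^3}+\frac1m\Big)\,O\Big(\frac{m\ell}\gamma\Big)+6\ell s^{2i}\cdot O\Big(\frac{ms^{-1-2i}}\gamma\Big)=O\Big(\frac m{\gamma\ell^2}\Big).$$
Multiplying by $2\gamma$ and summing over the dyadic ranges proves (2).

*Step 3: conditioning on a triple.* Let the dark token $y_a$ be used by $n_a>0$ targets, so that $n_a\le\gamma_a$. Pick one of them uniformly, and add its other two tokens to $W\cup\{y_a\}$. The density of the resulting set with respect to $W\cup\{y_a\}$ has second moment $\mathrm E[\theta^{-J}]$. Here $J$ counts the tokens other than $y_a$ shared by two independent such targets.

By (1) and pruning, $\Pr[J>0]=O(s^3/\Delta)\le\theta^2$. So the second moment is at most 2. By Cauchy–Schwarz, $y_a$ fails for the enlarged set with probability at most $\sqrt{2f_a}$. A second use of Cauchy–Schwarz, with (2), gives $\sum_an_a\sqrt{2f_a}=o(m)$.

A target *survives* if its three tokens lie in $W$, none of them fails, and all other tokens of $W$ vanish on it. Given the first condition, the last is violated with probability at most $\theta s^2$. Hence some $W$ has at least $\theta^3m/100$ survivors. Fix such a $W$, and let $W'$ consist of its tokens that do not fail.

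*Step 4: the minor.* Let $R$ contain $b$ for each $x_b\in W'$, and both $a$ and $a^+$ for each dark $y_a\in W'$. Contract $B\setminus R$ and all tools. The row space of a contraction consists of the vectors of the original row space that vanish on the contracted elements.

Those vanishing on $B\setminus R$ are spanned by $W'$ and by the $x_a$ with $a$ dark and $y_a\in W'$. These $x_a$ are independent on the tools, since in any dependency a member with least $\gamma_a$ would fail. The tokens vanish on the tools. So the rows $W'$ represent the contraction.

This representation is standard. For $x_b\in W'$, another token nonzero at the element $b$ would be a dark $y_a$ with $b\in\{a,a^+\}$. Then $x_a$ vanishes on the tools, and $y_a$ fails. For a dark $y_a\in W'$, another token nonzero at the element $a$ would be $x_a$, or a dark $y_b$ with $b^+=a$. In the first case $y_a$ fails. In the second, $x_a=x_b$ on the tools, so one of $y_a,y_b$ fails. Thus every row of $W'$ has a unit column.

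*Step 5: regularizing.* In this representation each survivor has exactly three nonzero entries. Order its tokens by increasing $d$. Keep the most common triple of dyadic ranges of $d$. Assign tokens randomly to $U_1,U_2,U_3$, keep the targets whose $j$th token lies in $U_j$ for all $j$, and prune. For some assignment we obtain a nonempty family in which each used token $u$ occurs between $d(u)/\rho$ and $d(u)$ times. For some $d_0$, the used tokens have $d_0\le d(u)<2d_0$ in $U_3$, and $d(u)<2d_0$ elsewhere.

Keep each used token of $U_3$, together with its targets, independently with probability $\rho^{-2}$. By (1) and the Chernoff bound, some outcome multiplies every count in $U_1\cup U_2$ by a factor between $\rho^{-2}/2$ and $2\rho^{-2}$. Remove the unused tokens from the $U_j$. Let $\pi$ be uniform on the $m'$ remaining targets, and let $\beta=d_0/(\rho m')$. Then (a) and (b) of Lemma 4 hold. So does (c), since $2s^2\rho^3/\Delta\le\rho^{-16}$. This is a contradiction. □

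**Lemma 7.** *The good columns have an $\ell^{O(1)}$-model, computable in polynomial time.*

*Proof.* Let $N(a)$ consist of $a$ and the rows that occur with $a$ in the supports of at least $|y_a|/\Delta$ columns of $E_1$. Then $|N(a)|\le1+s^2\Delta$.

For a good column $e$, choose $a\in\mathrm{supp}(e)$ with least $|y_a|$. Among the other rows of $\mathrm{supp}(e)$ not tied to $a$, choose $b$ with least $|y_b|$, or put $b=a$ if there are none. Since $e$ is good, $\mathrm{supp}(e)\subseteq N(a)\cup N(b)$.

Take two copies of $B$, and draw $e$ as an edge from $a$ in the first to $b$ in the second. Then $\mathrm{rk}(X)\le(1+s^2\Delta)v(X)$. Every coordinate used by $X$ is used by a basis of $X$, so $v(X)\le2s^2\,\mathrm{rk}(X)$. □

### 2.4 Building the Graph

Enlarge $D$ so that $D\ge2q^g$ and Sect. 2.3 applies whenever $m>D$. Call a set $P$ *sparse* if $|P|\le D\,\mathrm{rk}(P)$.

**Algorithm 2.2.** (Algorithm $\mathcal S$ for building a model)

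Repeat the following round until no element remains.

1. Let the set $E'$ of remaining elements be the only piece. If it is sparse, go to step 3.
2. While some piece has a partition $(A,B)$ of order below $g$ with both ranks at least $2g$, set aside its elements in $\mathrm{span}(A)\cap\mathrm{span}(B)$. Replace the piece by what is left of $A$ and of $B$.
3. From each sparse piece, take a basis and draw it as a matching. From each other piece, take the good columns and draw them by Lemma 7. Use new vertices for every piece.
4. Remove the drawn elements. All others remain for the next round.

**Theorem 2.** *Let $\mathcal M$ be a minor-closed class of $\mathbb F$-representable matroids that omits a $\mathrm{GF}(p)$-representable matroid. Given a representation of a simple $M\in\mathcal M$ of rank $n\ge2$, Algorithm $\mathcal S$ finds in polynomial time an $L$-model of $E$ with $L=O(\log^Cn)$, for a constant $C$.*

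*Proof.* To find a partition in step 2, try all pairs of disjoint independent sets of size $2g$, and minimize the submodular function $\lambda$ over the sets separating them. A piece that is not sparse in step 3 is $g$-connected. By Lemmas 1 and 2 it has no $M^*(K_{n_2})$-minor, so Lemmas 6 and 7 apply to it.

By induction, a piece of rank $h$ undergoes at most $\max(0,h-2g)$ splits in total. Each split sets aside at most $q^g$ elements. So the pieces cover at least half of $E'$, and each round draws a constant fraction of $E'$. There are $O(\log m)$ rounds.

Next we bound the loss caused by splitting. Define the increasing function
$$\varphi(0)=0,\qquad\varphi(h)=2^h\ \ (1\le h\le2g),\qquad\varphi(h)=4^g(h-2g+1)\ \ (h\ge2g).$$
Take nonempty subsets of the two new pieces of a split. Let their ranks be $h_1\ge h_2$, and let their union have rank $h$. Then $h_1+h_2<h+g$. Also $h>h_1$, since the elements in both spans were set aside. These inequalities give $\varphi(h_1)+\varphi(h_2)\le\varphi(h)$: use the first if $h_2\ge2g$, and the second otherwise.

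Since $h\le\varphi(h)\le4^gh$, induction shows that the pieces $P$ of one round satisfy $\sum_P\mathrm{rk}(X\cap P)\le4^g\,\mathrm{rk}(X)$ for all $X$. Let $Q$ range over the sets drawn in step 3, in all rounds. Then
$$\mathrm{rk}(X)\le\sum_Q\mathrm{rk}(X\cap Q)\le O(\log m)\,\mathrm{rk}(X),\qquad v(X)=\sum_Qv(X\cap Q).$$
Each $Q$ has a polylogarithmic model, and $m\le cn^2$ by Fact 2. The theorem follows. □

### 2.5 Reduction to Densest k-Subgraph

Let the integer $L$ be the bound from Theorem 2.

**Algorithm 2.3.** (Algorithm $\mathcal D$ for Max k-Uncut on $\mathcal M$)

1. Simplify the input. If $r<2L$, return the heaviest element.
2. Build an $L$-model $H$ by Algorithm $\mathcal S$, and let $\bar k=\min(Lr,|V(H)|)$.
3. Run an approximation algorithm for Densest $\bar k$-Subgraph on $H$.
4. From the subgraph found, repeatedly delete a vertex of least weighted degree until at most $\lfloor r/L\rfloor$ remain. Return the remaining edges.

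**Theorem 3.** *Let $\mathcal M$ be as in Theorem 2. Suppose Densest k-Subgraph on $N$-vertex graphs has an $\alpha(N)$-approximation, with $\alpha$ nonincreasing. Then Max k-Uncut on $\mathcal M$ has an $\Omega(\alpha(Ln)/L^4)$-approximation, where $L=O(\log^Cn)$.*

*Proof.* If $r<2L$, an optimal solution has at most $4cL^2$ elements by Fact 2, so step 1 suffices.

Otherwise, $H$ has at most $Ln$ vertices, and an optimal solution touches at most $\bar k$ of them. So step 3 finds weight at least $\alpha(Ln)\,\mathrm{OPT}$. Deleting a lightest vertex among $j$ keeps at least a fraction $1-2/j$ of the weight. Hence step 4 keeps at least a fraction $1/(8L^4)$. The output touches at most $r/L$ vertices, so its rank is at most $r$. □

With the algorithm of [1], extended to weights as in [6], the ratio is $\Omega(1/n^{1/4+\epsilon})$ for every $\epsilon>0$.

## 3 Approximation Hardness

### 3.1 Classes Containing All Graphic Matroids

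The converse of Theorem 3 is due to [20, Theorem 4]. It applies here because a graph can be made connected by edges of weight zero.

**Corollary 1.** *If $\mathcal M$ contains all graphic matroids, then an $\alpha$-approximation for Max k-Uncut on $\mathcal M$ gives an $\alpha/2$-approximation for Densest k-Subgraph.*

By Manurangsi's theorem [16], such a class admits no polylogarithmic approximation under the Exponential Time Hypothesis.

### 3.2 Classes Containing All GF(p)-Representable Matroids

The ratio $1/m$ is trivial, and we show that it is essentially optimal in the last case. The random sparsification is of the kind used by Zuckerman [21].

**Theorem 4.** *If $\mathcal M$ contains all $\mathrm{GF}(p)$-representable matroids, then for every $\epsilon>0$, Max k-Uncut on $\mathcal M$ has no polynomial time $1/m^{1-\epsilon}$-approximation unless NP $\subseteq$ BPP.*

*Proof.* For every constant $K$, it is NP-hard to distinguish whether a linear code over $\mathrm{GF}(p)$ has minimum distance at most $d$ or greater than $Kd$ [3,5]. Assume $\epsilon<1$, and take $K=(40\ln p)/\epsilon$. Let $g_1,\dots,g_N\in\mathrm{GF}(p)^a$ be the columns of a generator matrix of rank $a\ge2$.

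Let $t=\lceil C'\log N\rceil$ for a large constant $C'$. Choose $h_1,\dots,h_{10t}\in\mathrm{GF}(p)^t$ generating a code of dimension $t$ and distance at least $t$. A random choice succeeds with high probability. Sample $m=p^tN^3$ independent columns of unit weight, each of the form
$$z=\sum_{i,j}\xi_{ij}\,g_i\otimes h_j.$$
Here, independently, $\xi_{ij}$ is uniform in $\mathrm{GF}(p)$ with probability $\mu=\epsilon/(40d)$ and is zero otherwise. The rank budget is $r=at-t$. If the whole sample has rank at most $r$, we take it as the solution.

Suppose a nonzero message $x$ has a codeword of weight at most $d$. The annihilator of $x\otimes\mathrm{GF}(p)^t$ has dimension $r$. It contains $z$ with probability at least $(1-\mu)^{10dt}\ge p^{-\epsilon t/2}$. So with high probability $\mathrm{OPT}\ge p^{(1-\epsilon/2)t}N^3/2$.

Suppose instead that the distance exceeds $Kd$. Every nonzero linear functional is then nonzero on at least $Kdt$ of the vectors $g_i\otimes h_j$. So each nontrivial Fourier coefficient of $z$ is at most $(1-\mu)^{Kdt}\le p^{-t}$. Hence a subspace of dimension $r$ contains $z$ with probability at most $2p^{-t}$. There are at most $p^{at^2}$ such subspaces. By the Chernoff and union bounds, $\mathrm{OPT}\le12N^3$ with high probability.

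The two cases differ by a factor of at least $p^{(1-\epsilon/2)t}/24$, which exceeds $m^{1-\epsilon}$ when $C'$ is large. □

## References

1. Bhaskara, A., Charikar, M., Chlamtac, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: STOC (2010)
2. Chazelle, B., Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom. **4** (1989)
3. Cheng, Q., Wan, D.: A deterministic reduction for the gap minimum distance problem. IEEE Trans. Inf. Theory **58** (2012)
4. Davies, J., Hatzel, M., Knauer, K., McCarty, R., Ueckerdt, T.: Girth in GF($q$)-representable matroids. Preprint (2024)
5. Dumer, I., Micciancio, D., Sudan, M.: Hardness of approximating the minimum distance of a linear code. IEEE Trans. Inf. Theory **49** (2003)
6. Feige, U., Kortsarz, G., Peleg, D.: The dense $k$-subgraph problem. Algorithmica **29** (2001)
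7. Geelen, J., Gerards, B., Whittle, G.: The highly connected matroids in minor-closed classes. Ann. Comb. **19** (2015)
8. Geelen, J., Kung, J.P.S., Whittle, G.: Growth rates of minor-closed classes of matroids. J. Comb. Theory Ser. B **99** (2009)
9. Geelen, J., Nelson, P.: Matroids denser than a clique. J. Comb. Theory Ser. B **114** (2015)
10. Geelen, J., Whittle, G.: Cliques in dense GF($q$)-representable matroids. J. Comb. Theory Ser. B **87** (2003)
11. Grace, K., van Zwam, S.H.M.: On perturbations of highly connected dyadic matroids. Ann. Comb. **22** (2018)
12. Hardt, M., Moitra, A.: Algorithms and hardness for robust subspace recovery. In: COLT (2013)
13. Huynh, T., Nelson, P.: The matroid secretary problem for minor-closed classes and random matroids. SIAM J. Discrete Math. **34** (2020)
14. Joret, G., Vetta, A.: Reducing the rank of a matroid. Discrete Math. Theor. Comput. Sci. **17** (2015)
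15. Mader, W.: Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. Abh. Math. Sem. Univ. Hamburg **37** (1972)
16. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: STOC (2017)
17. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
18. Tutte, W.T.: Menger's theorem for matroids. J. Res. Nat. Bur. Standards **69B** (1965)
19. Wei, V.K.: Generalized Hamming weights for linear codes. IEEE Trans. Inf. Theory **37** (1991)
20. Zhang, P., Wu, C., Xu, D., Zhang, X.: Approximation and hardness results for the Max k-Uncut problem. In: COCOA 2016. LNCS, vol. 10043, pp. 49–61 (2016)
21. Zuckerman, D.: On unapproximable versions of NP-complete problems. SIAM J. Comput. **25** (1996)
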